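# On the use of statistical models in multiobjective stochastic programming — the attainable exponential rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiobjective programs with chance constraints whose distribution belongs to a known model and is estimated from i.i.d. observations. The model may be any countable union of sets that are totally bounded in total variation. We characterize the large deviations upper bounds that procedures with values in a compact metric space can attain. An estimator of the distribution is called *competitive* if, on a class of elementary linear programs, its error exponent is never smaller than that of the empirical distribution. We prove that there is a uniformly fastest competitive estimator. Its rate function is relative entropy restricted to the log-convex hull of the model and made lower semicontinuous. For bounded continuous objectives, under a continuity condition, this gives exact exponents for the constraint, efficiency and solution sets, for all but countably many tolerances in a specified range. A competitive estimator with values in the model exists if and only if the hull lies in the weak closure of the model. For the family of all Student distributions, the empirical distribution is already a fastest competitive estimator. For the family of all log-concave densities, the maximum likelihood estimator is one.

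*Key words:* Multiobjective programming, stability, large deviations, chance constraints, log-convex hull.

## 1. Introduction

Consider the problem

$$(\mathrm P_Q)\qquad \min_{x\in\Gamma(Q)} f_Q(x),\qquad f_Q(x)=\int\varphi(x,z)\,Q(dz)\in\mathbb R^r,$$

$$\Gamma(Q)=\{x\in X:\ Q\{z:\gamma_k(x,z)\le0\}\ge\alpha_k,\ k=1,\dots,s\}.$$

A decision maker wants its efficient points and its solution set for the true distribution $Q=P$. He has $n$ observations, and he knows that $P$ belongs to a family $\mathcal M$, the model.

Vogel [20] gave conditions under which the constraint, efficiency and solution sets of surrogate problems converge in probability with a rate. She worked out two surrogates:

(i) $P$ is replaced by the empirical distribution;

(ii) $P$ is replaced by a member of $\mathcal M$ with estimated parameters.

Exponential bounds for case (i) have since been proved in many settings, for instance in [8, 10, 13]. These results analyse a given surrogate. They leave open which surrogate has the better convergence rate, and whether a third one is better than both.

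One expects a correct model to help. At the scale $n^{-1/2}$, Elmachtoub, Lam, Zhang and Zhao [7] confirm this for regular problems with one objective. We keep the tolerance fixed, as in [20], and study the exponent of the error probability. The answer is then governed by the *log-convex hull* $\mathcal H$ of $\mathcal M$, which consists of the normalized weighted geometric means of the densities in $\mathcal M$. For every model that is a countable union of sets totally bounded in total variation, we prove the following.

- A condition on $\mathcal H$ characterizes the attainable large deviations upper bounds for procedures with values in a compact metric space (Theorem 1).
- Call a surrogate distribution competitive if it is never exponentially slower than (i) on certain elementary linear programs. Such a surrogate must be consistent on all of $\mathcal H$, although it is tested only under distributions in $\mathcal M$. Among the competitive surrogates, one has the best rate function under every $P\in\mathcal M$ simultaneously (Theorem 2).
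- A surrogate of type (ii) can be competitive if and only if $\mathcal H$ lies in the weak closure of $\mathcal M$. If a geometric mean of two members lies outside this closure, there is one strictly convex quadratic program on which every estimator of the parameters loses to (i) under one of the two (Theorem 4).
- If $\mathcal M$ consists of all Student distributions, no competitive surrogate has a better rate function than (i), which ignores the model (Theorem 5). If $\mathcal M$ consists of all log-concave densities, maximum likelihood gives the best rate function (Theorem 6).

The closest earlier result is due to Kester and Kallenberg [11]. They showed that maximum likelihood attains the bound of Bahadur, Zabell and Gupta [1] in exponential families with a convex parameter set, and that in curved families there is in general no optimal consistent estimator. Theorem 2 shows that a best estimator exists again, even in curved or nonparametric models, once the empirical distribution is taken as the benchmark.

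Theorem 1 descends from the results of Hoeffding [9] and Tuncel [18] on error exponents of tests. It is also related to the minimax theory of Puhalskii and Spokoiny [15], who impose regularity conditions on the likelihoods. In [17, 19], uniformly optimal decisions are obtained under a different requirement, a prescribed exponent for the probability of underestimating the cost. The geometry of log-convex families is developed in [4].

Section 2 fixes the notions. Sections 3 and 4 contain the general theorems, and Section 5 turns them into exact exponents for the sets belonging to $(\mathrm P_Q)$. Section 6 returns to the cases (i) and (ii) and treats log-concave distributions.

## 2. Preliminaries

Throughout, $X\subset\mathbb R^d$ is nonempty and compact, $\varphi:X\times\mathbb R^m\to\mathbb R^r$ is bounded and continuous, the $\gamma_k$ are continuous, and $0<\alpha_k<1$. Joint chance constraints are included by taking maxima, and $s=0$ is allowed. We write $S(Q)$ for the set of Pareto-optimal points of $(\mathrm P_Q)$ and $E(Q)=f_Q(S(Q))$ for the efficiency set. The Hausdorff distance is $d_H$. It is infinite between the empty set and a nonempty set.

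Let $\mathcal P$ be the space of probability measures on $\mathbb R^m$ with the weak topology, and let cl denote closure in $\mathcal P$. We regard $\mathcal P$ as a subspace of the compact metric space $\bar{\mathcal P}$ of probability measures on the one-point compactification of $\mathbb R^m$. We abbreviate $Qg=\int g\,dQ$ and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Densities are denoted by the corresponding small letters.

The relative entropy $D(Q\|P)$ satisfies

$$D(Q\|P)=\sup_g\{Qg-\log Pe^{g}\}.\tag{1}$$

The supremum may be taken over the bounded Borel functions or over the continuous functions on the compactification. Hence $D(\cdot\|P)$ is convex and lower semicontinuous (l.s.c.) on $\bar{\mathcal P}$. For $P\in\mathcal P$ it is infinite outside $\mathcal P$. We also use Pinsker's inequality $2\|Q-P\|^2\le D(Q\|P)$. For these facts see [6].

The model is a nonempty set $\mathcal M\subset\mathcal P$ with the following property.

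**(VM)** $\mathcal M$ is the union of an increasing sequence of sets $\mathcal M_k$ that are totally bounded for $\|\cdot\|$.

By Scheffé's lemma, (VM) holds if the densities depend continuously on a parameter from a $\sigma$-compact set. It also holds for all log-concave densities (Lemma 5). Under (VM) the model is separable for $\|\cdot\|$, so it is dominated by a probability measure $\mu$.

**Definition 1.** Let $w_1,\dots,w_l>0$ have sum 1, and suppose that $c=\int\prod_ip_i^{w_i}\,d\mu>0$. The distribution with density $c^{-1}\prod_ip_i^{w_i}$ is a *geometric mixture* of $P_1,\dots,P_l$. The *log-convex hull* $\mathcal H$ is the set of all geometric mixtures of members of $\mathcal M$.

The definition does not depend on the dominating measure. Geometric mixtures of members of $\mathcal H$ belong to $\mathcal H$.

The observations $Z_1,\dots,Z_n$ have joint law $P^n$ and empirical distribution $L_n$. A *procedure* is a sequence $(y_n)$ of measurable functions of the observations with values in a metric space. It *obeys the upper bound with $I$ under $P$* if

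$$\limsup\tfrac1n\log P^n(y_n\in F)\le-\inf_FI\qquad\text{for all closed }F.$$

It *obeys the lower bound* if

$$\liminf\tfrac1n\log P^n(y_n\in G)\ge-\inf_GI\qquad\text{for all open }G.$$

A *surrogate* is a procedure $(R_n)$ with values in $\mathcal P$. It defines the surrogate problems $(\mathrm P_{R_n})$.

As *test problems* we take

$$\max_{0\le x\le1}\ x\cdot Pg,\qquad g\text{ bounded and continuous},\quad Pg<0.$$

The solution set is $\{0\}$. The surrogate problem has a different solution set exactly when $R_ng\ge0$. By the Cramér–Chernoff theorem,

$$\lim\tfrac1n\log P^n(L_ng\ge0)=\inf_{\lambda\ge0}\log Pe^{\lambda g}.\tag{2}$$

**Definition 2.** A surrogate is *competitive* if, for every $P\in\mathcal M$ and every test problem, $\limsup\frac1n\log P^n(R_ng\ge0)$ does not exceed (2).

In particular, $(L_n)$ is competitive. We shall need two known facts, an identity (cf. [4]) and the change of measure argument of [1].

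**Lemma 1.** *Let $Q$ be a geometric mixture as in Definition 1. Then all $D(Q\|P_i)$ are finite, and*

$$\sum_iw_iD(Q\|P_i)=-\log c.\tag{3}$$

*If $R$ is a distribution with all $D(R\|P_i)$ finite, then the mixture exists for all positive weights, and*

$$\sum_iw_iD(R\|P_i)=D(R\|Q)+\sum_iw_iD(Q\|P_i).\tag{4}$$

**Proof.** We have $\sum_iw_i\log(q/p_i)=-\log c$ almost surely under $Q$. Each summand has an integrable negative part, so each is integrable, and (3) follows. The measure $R\ll\mu$ is concentrated where all $p_i$ are positive, so $c>0$. Integrating $\sum_iw_i\log(r/p_i)=\log(r/q)-\log c$ with respect to $R$ gives (4). ∎

**Lemma 2.** *If $Q^n(A_n)$ is bounded away from zero along a subsequence, then $\liminf\frac1n\log P^n(A_n)\ge-D(Q\|P)$ along that subsequence.*

**Proof.** Let $D(Q\|P)<t<\infty$ and $B_n=\{\sum_{i\le n}\log\frac{dQ}{dP}(Z_i)\le nt\}$. The law of large numbers gives $Q^n(B_n)\to1$, and $P^n(A_n)\ge e^{-nt}Q^n(A_n\cap B_n)$. ∎

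## 3. The attainable convergence rates

Let $Y$ be a compact metric space. For each $P\in\mathcal M$ let an l.s.c. function $I_P:Y\to[0,\infty]$ be given. No regularity with respect to $P$ is required. Put

$$Y(Q)=\{y\in Y:\ I_P(y)\le D(Q\|P)\text{ for all }P\in\mathcal M\}.$$

**Theorem 1.** *Let (VM) be satisfied. The following statements are equivalent.*

(a) *Some procedure with values in $Y$ obeys the upper bound with $I_P$ under every $P\in\mathcal M$.*

(b) *$Y(Q)\ne\emptyset$ for every $Q\in\mathcal H$.*

*In (a), each $y_n$ can be chosen with finitely many values. Moreover, every procedure as in (a) satisfies*

$$Q^n(y_n\in G)\to1\qquad\text{for all }Q\in\mathcal H\text{ and all open }G\supset Y(Q).\tag{5}$$

The hull enters through an auxiliary multiobjective problem with the objectives $D(\cdot\|P_i)$. Its properly efficient solutions are geometric mixtures. The next lemma is the form of this fact that we need.

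**Lemma 3.** *Let $P_1,\dots,P_l\in\mathcal M$ and $t_1,\dots,t_l<\infty$. If the inequalities $D(Q\|P_i)<t_i$, $i=1,\dots,l$, have a solution in $\mathcal P$, they have a solution in $\mathcal H$.*

**Proof.** On the compact set where all factors are nonnegative, the product $\prod_i(t_i-D(\cdot\|P_i))$ is upper semicontinuous. Let $Q$ maximize it. By assumption, all $b_i=t_i-D(Q\|P_i)$ are positive.

Let $R$ be the geometric mixture with weights $w_i$ proportional to $1/b_i$, and put $\delta_i=D(Q\|P_i)-D(R\|P_i)$. By convexity, the $i$th factor at $(1-u)Q+uR$ is at least $b_i+u\delta_i$. Letting $u\downarrow0$, maximality gives $\sum_iw_i\delta_i\le0$. By (4) this sum equals $D(Q\|R)$. Hence $Q=R\in\mathcal H$. ∎

**Proof of Theorem 1.** Assume (a), and let $Q$ and $G$ be as in (5). For each $y\notin G$ there is a $P\in\mathcal M$ with $I_P(y)>D(Q\|P)$. Thus $y$ has a closed neighbourhood $F$ with $\inf_FI_P>D(Q\|P)$. Lemma 2 and (a) force $Q^n(y_n\in F)\to0$. Finitely many such neighbourhoods cover $Y\setminus G$, which proves (5). If $Y(Q)$ were empty, we could take $G=\emptyset$. So (b) holds.

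Now assume (b). We use slowly growing partitions, as in [2]. Let $\mathcal A_n$ be nested Borel partitions of $\mathbb R^m$ which together generate the Borel sets, with at most $\sqrt n$ cells in $\mathcal A_n$. Put

$$t_n(P)=\sum_{A\in\mathcal A_n}L_n(A)\log\frac{L_n(A)}{P(A)}.$$

The method of types [6, Section 2.1] gives

$$P^n(t_n(P)>t)\le(n+1)^{\sqrt n}e^{-nt}.\tag{6}$$

We claim that for each $k$ there is an $n_k$ with the following property. For $n\ge n_k$ and every sample, some $y\in Y$ satisfies

$$\operatorname{dist}(y,C_P)\le1/k\quad\text{for all }P\in\mathcal M_k\text{ with }t_n(P)\le k,\tag{7}$$

where $C_P=\{I_P\le t_n(P)+1/k\}$.

Fix $k$ and divide $Y$ into finitely many pieces of diameter at most $1/k$. Classify the distributions occurring in (7) according to which pieces $C_P$ meets. The number of classes has a bound $N$ depending only on $k$. If no distribution occurs, any $y$ will do. Otherwise choose representatives $P_1,\dots,P_l$, $l\le N$. It suffices to find $y\in\bigcap_iC_{P_i}$, because the piece containing $y$ then meets every $C_P$.

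Let $\tilde P$ have the density $\tilde p=\mathbb E_\mu[p\mid\mathcal A_n]$. By martingale convergence, $\|\tilde P-P\|\to0$. Since $P\mapsto\tilde P$ is a contraction, the convergence is uniform on $\mathcal M_k$. Choose positive numbers $\eta_n\to0$ with $\|\tilde P-P\|\le\eta_n^2$ on $\mathcal M_k$, and let $n$ be so large that $\eta_n<1$.

Let $H$ be the histogram which gives each cell $A$ the mass $L_n(A)$ and is proportional to $\mu$ on $A$. It is well defined because $t_n(P_1)<\infty$, and $D(H\|\tilde P_i)=t_n(P_i)\le k$. For

$$B_i=\{p_i<(1-\eta_n)\tilde p_i\}$$

we have $\eta_n\tilde P_i(B_i)\le\tilde P_i(B_i)-P_i(B_i)\le\eta_n^2$. Applying (1) with $g=\log(1/\eta_n)1_{B_i}$ yields

$$H(B_i)\le\frac{k+\log2}{\log(1/\eta_n)}.$$

Let $B$ be the complement of $\bigcup_iB_i$, and put $a=H(B)$. Since $l\le N$, we have $a\to1$, uniformly in the sample and the representatives.

Let $H_B$ be $H$ conditioned on $B$, and let $h(a)=-a\log a-(1-a)\log(1-a)$. Splitting the integral over $B$ and its complement gives $aD(H_B\|\tilde P_i)\le D(H\|\tilde P_i)+h(a)$. On $B$ we have $p_i\ge(1-\eta_n)\tilde p_i$. Therefore

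$$D(H_B\|P_i)\le\frac{t_n(P_i)+h(a)}a-\log(1-\eta_n)<t_n(P_i)+\frac1k$$

for all $n$ beyond some $n_k$ that does not depend on the sample. By Lemma 3, some $Q\in\mathcal H$ satisfies $D(Q\|P_i)<t_n(P_i)+1/k$ for all $i$. Any $y\in Y(Q)$ lies in all $C_{P_i}$. The claim is proved.

Choose $k(n)\to\infty$ with $n\ge n_{k(n)}$ for large $n$. Let $y_n$ satisfy (7) for $k=k(n)$. Condition (7) involves the sample only through the cell counts, so $y_n$ can be chosen as a function of these counts. It is then measurable and has finitely many values.

Finally, let $P\in\mathcal M$, let $F$ be closed, and let $t<t'<\inf_FI_P$. The compact sets $F$ and $\{I_P\le t'\}$ are disjoint. For large $n$, (7) therefore shows that $t_n(P)\le t$ implies $y_n\notin F$. Now (6) gives (a). ∎

For a single program, Theorem 1 describes what a procedure designed for that program can achieve. Let $T$ be one of $\Gamma,E,S$. Suppose that the sets $T(P)$, $P\in\mathcal M$, are nonempty and lie in a compact set $K$. Let $Y$ be the space of nonempty compact subsets of $K$.

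**Corollary.** *Let (VM) hold, and let $\varepsilon>0$ and $e:\mathcal M\to[0,\infty]$ be given. There is a procedure with values in $Y$ such that*

$$\limsup\tfrac1n\log P^n\big(d_H(y_n,T(P))\ge\varepsilon'\big)\le-e(P)\qquad\text{for all }P\in\mathcal M,\ \varepsilon'>\varepsilon,$$

*if and only if, for every $Q\in\mathcal H$, some member of $Y$ is within distance $\varepsilon$ of all $T(P)$ with $P\in\mathcal M$ and $D(Q\|P)<e(P)$.*

**Proof.** Take $I_P(y)=e(P)$ if $d_H(y,T(P))>\varepsilon$, and $I_P(y)=0$ otherwise. ∎

## 4. The fastest competitive surrogate

We now look for one surrogate that serves all programs and tolerances. For $P\in\mathcal M$, let $J_P$ be the largest l.s.c. function on $\bar{\mathcal P}$ which does not exceed $D(\cdot\|P)$ on $\mathcal H$. Thus

$$J_P(Q)=\inf\{\liminf_iD(Q_i\|P):\ Q_i\in\mathcal H,\ Q_i\to Q\}.$$

We have $J_P\ge D(\cdot\|P)$, with equality on $\mathcal H$, and $J_P=\infty$ outside $\operatorname{cl}\mathcal H$. For comparison, Sanov's theorem says that $(L_n)$ obeys both bounds with $D(\cdot\|P)$.

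**Definition 3.** A surrogate is *optimal* if it obeys the upper bound with $J_P$ under every $P\in\mathcal M$.

The following theorem justifies the name.

**Theorem 2.** *Let (VM) be satisfied. Then:*

(i) *Every competitive surrogate converges to $Q$ in $Q^n$-probability for each $Q\in\mathcal H$. It obeys the lower bound with $J_P$ under every $P\in\mathcal M$.*

(ii) *There is an optimal surrogate with values in $\mathcal H$. Every optimal surrogate is competitive, and hence obeys both bounds with $J_P$.*

(iii) *If $J_P\ne D(\cdot\|P)$, there is a test problem on which optimal surrogates have a strictly larger error exponent under $P$ than $(L_n)$.*

**Proof.** (i) For every bounded continuous $g$ and every real $b$, a competitive surrogate satisfies

$$\limsup\tfrac1n\log P^n(R_ng\ge b)\le\log Pe^g-b.$$

If $Pg<b$, this follows from Definition 2 applied to $g-b$. Otherwise the right side is nonnegative by Jensen's inequality.

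Let $F\subset\bar{\mathcal P}$ be closed and $t<\inf_FD(\cdot\|P)$. By (1) and compactness, finitely many sets $\{R:Rg>\log Pe^g+t\}$ with continuous $g$ cover $F$. So statement (a) of Theorem 1 holds for $(R_n)$, with $Y=\bar{\mathcal P}$ and $I_P=D(\cdot\|P)$.

Let $Q$ be a geometric mixture of $P_1,\dots,P_l\in\mathcal M$, and let $R\in Y(Q)$. Then $D(R\|P_i)\le D(Q\|P_i)$ for all $i$, and (4) gives $D(R\|Q)=0$. Thus $Y(Q)=\{Q\}$, and (5) is the asserted convergence.

For open $G$, Lemma 2 now gives

$$\liminf\tfrac1n\log P^n(R_n\in G)\ge-\inf_{Q\in G\cap\mathcal H}D(Q\|P)=-\inf_GJ_P.$$

(ii) Apply Theorem 1 with $I_P=J_P$, taking for $Y$ the closure of $\mathcal H$ in $\bar{\mathcal P}$. Condition (b) holds because $Q\in Y(Q)$. Move each of the finitely many values of $y_n$ into $\mathcal H$, by a distance of at most $1/n$. This preserves the upper bound, since the infimum of $J_P$ over the closed $\delta$-neighbourhood of a compact set $F$ tends to $\inf_FJ_P$ as $\delta\downarrow0$. As $J_P=\infty$ outside $\mathcal P$, the bound also holds for all closed subsets of $\mathcal P$.

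If $Qg\ge0$ and $\lambda\ge0$, then (1) gives $J_P(Q)\ge D(Q\|P)\ge-\log Pe^{\lambda g}$. Comparison with (2) shows that every optimal surrogate is competitive.

(iii) Let $D(Q\|P)<J_P(Q)$, and write $P_g$ for the distribution with $P$-density $e^g/Pe^g$. Truncate $\log(dQ/dP)$, and approximate the truncations boundedly and $P$-almost surely by continuous functions. Dominated convergence gives bounded continuous functions $g$ along which $P_g\to Q$ and $D(P_g\|P)\to D(Q\|P)$. Since $J_P$ is l.s.c., one of them satisfies $J_P(P_g)>D(P_g\|P)$.

For this $g$ we have $P_g\ne P$, so $b=P_gg>Pg$, and $g-b$ defines a test problem. The infimum in (2) is attained at $\lambda=1$, so the exponent of $(L_n)$ is $D(P_g\|P)$. On $F=\{R:Rg\ge b\}$,

$$J_P(R)\ge D(R\|P)\ge D(R\|P_g)+D(P_g\|P).$$

Hence $J_P>D(P_g\|P)$ at every point of $F$, including $P_g$. The level sets of $J_P$ are compact, so $\inf_FJ_P>D(P_g\|P)$. ∎

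If $\mathcal H=\mathcal M$, Lemma 2 gives the lower bound for every consistent surrogate. An optimal surrogate is then fastest among all consistent ones, as in the finite-dimensional setting of [11].

The construction behind (ii) proves existence and is not meant as an algorithm. Section 6 identifies explicit optimal surrogates, with the help of the following two statements.

**Lemma 4.** *Let $0<u\le\frac12$ and $\int r^{1-u}p^u\,d\mu\ge e^{-ut}$. Then the corresponding geometric mixture $Q$ of $R$ and $P$ satisfies $D(Q\|P)\le t$ and $\|Q-R\|\le\sqrt{ut}$.*

**Proof.** By (3), $(1-u)D(Q\|R)+uD(Q\|P)\le ut$. Apply Pinsker's inequality. ∎

**Proposition 1.** *If $Q$ is a limit in total variation of members of $\mathcal H$, then $J_P(Q)=D(Q\|P)$.*

**Proof.** We may assume $t=D(Q\|P)<\infty$. Jensen's inequality gives $\int q^{1-u}p^u\,d\mu\ge e^{-ut}$. By Hölder's inequality, this integral is continuous in $q\in L^1(\mu)$. So there is an $R\in\mathcal H$ with $\|R-Q\|\le u$ and $\int r^{1-u}p^u\,d\mu\ge e^{-u(t+u)}$. Apply Lemma 4 and let $u\downarrow0$. ∎

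## 5. Stability of the constraint set, the efficiency set and the solution set

Let $T$ be one of $\Gamma$, $E$, $S$ and $E+\mathbb R^r_+$. We call $T$ continuous at $Q$ if $Q_i\to Q$ in $\mathcal P$ implies $d_H(T(Q_i),T(Q))\to0$. Fix $P\in\mathcal M$ and $t_0\in(0,\infty]$, and consider the following assumption.

**(VT)** $T$ is continuous at every $Q\in\operatorname{cl}\mathcal H$ with $D(Q\|P)<t_0$.

Put $\Delta(Q)=d_H(T(Q),T(P))$ and

$$e(\varepsilon)=\inf\{D(Q\|P):\ Q\in\mathcal H,\ \Delta(Q)>\varepsilon\}.$$

The lower estimates below hold for inner probabilities and the upper estimates for outer probabilities, so no measurability of $\Delta$ is needed.

**Theorem 3.** *Let (VM) and (VT) be satisfied. Then $e(\varepsilon)>0$ for all $\varepsilon>0$. For all but countably many $\varepsilon>0$ with $e(\varepsilon)<t_0$, every optimal surrogate $(R_n^*)$ and every competitive surrogate $(R_n)$ satisfy*

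$$\lim\tfrac1n\log P^n(\Delta(R_n^*)>\varepsilon)=-e(\varepsilon)\le\liminf\tfrac1n\log P^n(\Delta(R_n)>\varepsilon).$$

*In particular, this applies to $R_n=L_n$.*

**Proof.** Positivity follows from continuity at $P$ and Pinsker's inequality.

Let $B=\{\Delta>\varepsilon\}$. By (VT), each $Q\in B\cap\mathcal H$ with $D(Q\|P)<t_0$ is an interior point of $B$. Theorem 2(i) therefore gives the lower estimate $-e(\varepsilon)$ for all competitive surrogates, including the optimal ones.

The function $e$ is nondecreasing, so it is left continuous outside a countable set. Let $\varepsilon$ be a point of left continuity. Suppose that some $Q\in\operatorname{cl}B$ has $J_P(Q)<e(\varepsilon)$. Then (VT) applies at $Q$, and $\Delta(Q)\ge\varepsilon$. Choose $Q_i\in\mathcal H$ with $Q_i\to Q$ and $D(Q_i\|P)\to J_P(Q)$. Since $\Delta(Q_i)\to\Delta(Q)$, we get $e(\varepsilon')\le J_P(Q)$ for all $\varepsilon'<\varepsilon$. This contradicts left continuity. Thus $J_P\ge e(\varepsilon)$ on $\operatorname{cl}B$, which gives the upper estimate. ∎

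Conditions of the kind used in [20] are sufficient for (VT):

**(L1)** $X$ is convex, and the functions $\varphi_j(\cdot,z)$ are strictly convex.

**(L2)** $X$ is convex, the $\gamma_k$ are jointly convex, and all members of $\mathcal M$ have log-concave Lebesgue densities.

**(L3)** There are $x_0\in X$ and $\sigma>0$ with $P\{\gamma_k(x_0,\cdot)<0\}\ge\alpha_k+\sigma$ for all $k$.

**Proposition 2.** (i) *If $s=0$, then (VT) holds with $t_0=\infty$ for $E+\mathbb R^r_+$. Under (L1) it also holds for $E$ and $S$.*

(ii) *Under (L2) and (L3), (VT) holds with $t_0=2\sigma^2$ for $\Gamma$. If (L1) is added, it also holds for $E$ and $S$.*

**Proof.** The arguments are those of parametric programming [16, 20]. Let $Q_i\to Q$. If $x_i\to x$, then $\delta_{x_i}\otimes Q_i\to\delta_x\otimes Q$ weakly. Hence $f_{Q_i}\to f_Q$ uniformly on $X$. By the portmanteau theorem, cluster points of sequences $x_i\in\Gamma(Q_i)$ lie in $\Gamma(Q)$. In particular, all constraint sets are compact, so every feasible point is dominated or equalled by a Pareto-optimal one. For $s=0$ this gives $E(Q)+\mathbb R^r_+=f_Q(X)+\mathbb R^r_+$, and the first assertion follows.

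In case (ii), all members of $\mathcal H$ have log-concave densities. Thus every $Q\in\operatorname{cl}\mathcal H$ satisfies

$$Q((1-u)A+uB)\ge Q(A)^{1-u}Q(B)^u$$

for convex sets $A,B$ and $0<u<1$ [3, 14]. So $\Gamma(Q)$ is convex. If $D(Q\|P)<2\sigma^2$, Pinsker's inequality gives $Q\{\gamma_k(x_0,\cdot)<0\}>\alpha_k$. For $x\in\Gamma(Q)$ and $x_u=(1-u)x+ux_0$, we deduce $Q\{\gamma_k(x_u,\cdot)<0\}>\alpha_k$. These sets are open, so $x_u\in\Gamma(Q_i)$ for large $i$. Hence $\Gamma$ is continuous at $Q$.

Now assume (L1), in either case. If $x\ne y$ lie in $\Gamma(Q)$ and $f_Q(y)\le f_Q(x)$, their midpoint is strictly better than $x$ in every objective. A cluster point of solutions $x_i\in S(Q_i)$ admits no such improvement, because the improving point could be approximated from $\Gamma(Q_i)$. So it lies in $S(Q)$.

Conversely, let $x\in S(Q)$. Choose $y_i\in\Gamma(Q_i)$ with $y_i\to x$, and $x_i\in S(Q_i)$ with $f_{Q_i}(x_i)\le f_{Q_i}(y_i)$. Every cluster point $y$ of $(x_i)$ is feasible and satisfies $f_Q(y)\le f_Q(x)$, so $y=x$. Thus $S$ is continuous at $Q$, and so is $E$. ∎

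Under (L2), the optimal surrogate of Theorem 2(ii) also has convex constraint sets, a property that the empirical distribution lacks in general.

## 6. Special estimators

### 6.1. Estimated parameters

Every estimator of the parameters gives a surrogate with values in $\mathcal M$.

**Theorem 4.** (i) *Under (VM), a competitive surrogate with values in $\mathcal M$ exists if and only if $\mathcal H\subset\operatorname{cl}\mathcal M$. It can then be chosen optimal.*

(ii) *Suppose that a geometric mixture of $P_0,P_1\in\mathcal M$ lies outside $\operatorname{cl}\mathcal M$. Then there are $N$, a bounded continuous $g:\mathbb R^m\to\mathbb R^N$ and an $\varepsilon>0$ with the following property. Let $x(R)$ solve*

$$\min_{x\in[-1,1]^N}\int|x-g(z)|^2\,R(dz).$$

*For every surrogate $(R_n)$ with values in $\mathcal M$ there is an $i\in\{0,1\}$ such that*

$$\limsup\tfrac1n\log P_i^n(|x(R_n)-x(P_i)|>\varepsilon)>\limsup\tfrac1n\log P_i^n(|x(L_n)-x(P_i)|>\varepsilon).$$

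In (ii) the estimator may be designed for this particular program and tolerance.

**Proof.** (i) Necessity follows from the convergence in Theorem 2(i). For sufficiency, move the values of $y_n$ in the proof of Theorem 2(ii) into $\mathcal M$ instead of $\mathcal H$.

(ii) Let $Q\notin\operatorname{cl}\mathcal M$ have a density proportional to $p_0^{1-w}p_1^w$. Put $a_i=D(Q\|P_i)\in(0,\infty)$, $\beta_0=w$ and $\beta_1=w-1$. Let

$$\ell=\log(p_1/p_0)-Q\log(p_1/p_0),$$

with the values $\pm\infty$ allowed. Direct calculation gives $e^{\beta_i\ell}\,dP_i=e^{-a_i}\,dQ$.

Some basic weak neighbourhood of $Q$ misses $\mathcal M$. Hence there is a list $h_1,\dots,h_N$ of bounded continuous functions, closed under change of sign, such that $Qh_j=0$ for all $j$ and $\max_jRh_j\ge1$ for all $R\in\mathcal M$. Put $\varepsilon^2=N+\frac12$, and choose $\tau>0$ with $N(1+\tau)^2\le\varepsilon^2$.

As $u\to0$, we have $\log Qe^{\beta_iuh_j}=O(u^2)$. So for a small $u>0$ and all $i,j$,

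$$\log P_ie^{\beta_i(\ell+uh_j)}<-a_i+|\beta_i|u\tau\le-|\beta_i|u.\tag{8}$$

The inequalities persist when $\ell$ is replaced by a suitable bounded continuous function $\tilde\ell$. To see this, first truncate $\ell$, using $1+e^{\beta_i\ell}$ as a majorant. Then approximate boundedly and $(P_0+P_1)$-almost everywhere by continuous functions. Put $g_j=\tilde\ell/u+h_j$.

The solution $x(R)$ is the projection of $Rg$ onto the cube. By (8) and Jensen's inequality, $P_0g_j\le-1$ and $P_1g_j\ge1$. Thus $x(P_0)=-\mathbf 1$ and $x(P_1)=\mathbf 1$. By (8) and Chernoff's inequality, there is a $\kappa>0$ with

$$P_0^n(L_ng_j>\tau)\le e^{-n(a_0+\kappa)},\qquad P_1^n(L_ng_j<-\tau)\le e^{-n(a_1+\kappa)}.$$

By the choice of $\tau$,

$$P_i^n(|x(L_n)-x(P_i)|>\varepsilon)\le Ne^{-n(a_i+\kappa)},\qquad i=0,1.$$

If $R\in\mathcal M$, two components of $Rg$ differ by at least 2, so $|x(R)|\ge1$. The parallelogram law gives

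$$\max_i|x(R)-x(P_i)|^2\ge N+|x(R)|^2>\varepsilon^2.$$

Therefore, for one $i$ and infinitely many $n$, we have $Q^n(|x(R_n)-x(P_i)|>\varepsilon)\ge\frac12$. By Lemma 2, the left side of the asserted inequality is at least $-a_i$. ∎

An exponential family with a convex set of natural parameters has $\mathcal H=\mathcal M$. In contrast, consider the normal laws $N(\theta,\theta^2)$, $\theta>0$. Averaging the natural parameters $(1/\theta,1/\theta^2)$ gives

$$\mathcal H=\{N(b,\sigma^2):0<b\le\sigma\}.$$

Part (ii) applies to any two distinct members. Although the decision maker knows that $b=\sigma$, a competitive surrogate cannot impose this equation. It can impose the inequality $b\le\sigma$.

### 6.2. The empirical distribution

A finite-dimensional model can have so large a hull that it allows no improvement of the rate function.

**Theorem 5.** *Let $\mathcal M$ consist of all nondegenerate Student distributions on $\mathbb R^m$, with unknown location, scatter matrix and degrees of freedom. Then $J_P=D(\cdot\|P)$ for all $P\in\mathcal M$, so the empirical distribution is optimal. No surrogate with values in $\mathcal M$ is competitive.*

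**Proof.** Up to constants, the Student densities are the functions $\pi^{-a}$, where $a>m/2$ and $\pi$ is an everywhere positive quadratic polynomial with positive definite Hessian. Hence $\mathcal H$ contains every normalized product $\prod_i\pi_i^{-a_i}$ with $a_i>0$ and $a=\sum_ia_i>m/2$. Indeed, this is the mixture of the $\pi_i^{-a}$ with weights $a_i/a$.

We show that such products approximate every Lebesgue density in $L^1$. Fix a Student density $p$. Bounded almost everywhere convergence $v_i\to v$ implies $v_ip\to vp$ in $L^1$, and we use this at each step.

The normalized functions $e^gp$ with bounded Borel $g$ are dense among all densities. We may successively take $g$ continuous with compact support, then periodic, and then a real trigonometric polynomial. In the last case

$$e^{g(z)}=\prod_jv_j(\langle\xi_j,z\rangle),$$

with finitely many positive continuous periodic functions $v_j$.

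Choose $\kappa>0$ with $\kappa<1/v_j$ everywhere for all $j$. By Weierstrass' theorem, polynomials $\rho$ approximate $(1/v_j-\kappa)^{1/2}$ locally uniformly. Then $1/(\kappa+\rho^2)\to v_j$ pointwise and boundedly. The polynomial $\kappa+\rho^2$ has no real zeros, so it is a positive constant times a product of positive quadratics. Substitute $\langle\xi_j,z\rangle$ into each quadratic and add $\delta|z|^2$. This gives polynomials $\pi$ of the required type, and their reciprocals converge boundedly as $\delta\downarrow0$.

Thus $\mathcal H$ is dense in total variation among the absolutely continuous laws. Proposition 1 gives $J_P=D(\cdot\|P)$, and Sanov's theorem shows that $(L_n)$ is optimal.

Finally, Student laws and their weak limits are centrally symmetric. Since $\mathcal H$ is dense, it is not contained in $\operatorname{cl}\mathcal M$, and Theorem 4(i) applies. ∎

There is no conflict with [7]. Changing a surrogate by a distance that tends to zero does not alter its rate function, so our results say nothing about the scale $n^{-1/2}$.

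### 6.3. Log-concave distributions

Let $\mathcal L$ be the family of all distributions with a log-concave Lebesgue density, taken upper semicontinuous. It equals its own hull. We use two known facts.

First, for $n>m$ and a sample from a density, there is almost surely a unique log-concave density $\hat f_n$ maximizing $\prod_if(Z_i)$. Its support is the convex hull of the sample [5]. Let $\hat P_n$ be the corresponding distribution.

Second, there are constants $a,A>0$ depending only on $m$ such that every log-concave density with mean $b$ and covariance matrix $\Sigma$ satisfies [12]

$$f(z)\le A(\det\Sigma)^{-1/2}\exp\big(-a|\Sigma^{-1/2}(z-b)|\big).\tag{9}$$

**Theorem 6.** *For every $P\in\mathcal L$ and $t>0$,*

$$\limsup\tfrac1n\log P^n\big(D(\hat P_n\|P)>t\big)\le-t.\tag{10}$$

*Consequently, $(\hat P_n)$ is competitive for every model $\mathcal M\subset\mathcal L$. It is optimal whenever $\mathcal H$ is dense in $\mathcal L$ for total variation, in particular for $\mathcal M=\mathcal L$.*

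The proof uses the classical method of upper brackets. Let $\mathcal L_k$ be the set of log-concave densities bounded by $ke^{-|z|/k}$. By (9), every log-concave density lies in some $\mathcal L_k$.

**Lemma 5.** *For every $k$ and $\delta>0$ there are finitely many functions with integral at most $1+\delta$ such that each $f\in\mathcal L_k$ lies below one of them. In particular, $\mathcal L$ satisfies (VM).*

**Proof.** Choose a cube $K$ outside which $ke^{-|z|/k}$ has integral at most $\delta/2$, and use this bound outside $K$. Divide $K$ into cubes of side $\eta$. On each of them, replace $f$ by its supremum, rounded up to a multiple of $\eta$. Only finitely many functions arise.

For $0<u<k$, the set $\{f>u\}\cap K$ is convex. The small cubes meeting it therefore exceed it in volume by at most $C_K\eta$. Integration over $u$ shows that the integral over $K$ increases by at most $(kC_K+\operatorname{vol}K)\eta$. Take $\eta$ small. ∎

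**Proof of Theorem 6.** Put $\lambda_n=\frac1n\sum_i\log(\hat f_n/p)(Z_i)$. The geometric mixture with density $\hat f_n^{1-u}p^u/c(u)$ is log-concave, so its likelihood is at most that of $\hat f_n$. This says that $c(u)\ge e^{-u\lambda_n}$. Apply Lemma 4, let $u\downarrow0$ and use lower semicontinuity. We obtain

$$D(\hat P_n\|P)\le\lambda_n.\tag{11}$$

Let $G_n$ be the event that all $|Z_i|\le n^2$ and that no slab of width $n^{-1/2}$ contains at least half of the sample. By (9), the first requirement fails with probability at most $Cne^{-cn^2}$. Inside the ball of radius $n^2$, every such slab is contained in one of polynomially many slabs of width $2n^{-1/2}$. By (9), each of these has $P$-measure at most $Cn^{-1/2}$. It contains half of the sample with probability at most $2^n(Cn^{-1/2})^{n/2}$. Hence

$$\tfrac1n\log P^n(G_n^c)\to-\infty.\tag{12}$$

On $G_n$, let $b$ and $\Sigma$ be the mean and covariance matrix of $\hat f_n$. Both $b$ and $\Sigma^{1/2}$ have norm at most $n^2$. Let $\sigma$ be the smallest eigenvalue of $\Sigma^{1/2}$, with unit eigenvector $v$. Compare the likelihood of $\hat f_n$ with that of the uniform density on the ball, and use (9):

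$$-C\log n\le\frac1n\sum_i\log\hat f_n(Z_i)\le\log A+m\log\frac1\sigma-\frac a{\sigma n}\sum_i|\langle v,Z_i-b\rangle|.$$

If $\sigma<1/n$, the average of $|\langle v,Z_i-b\rangle|$ is $O(n^{-1}\log n)$. By Markov's inequality, half of the sample then lies in a slab of width $O(n^{-1}\log n)$. For large $n$ this is impossible on $G_n$. So $\sigma\ge1/n$.

Round the entries of $\Sigma^{1/2}$ and $b$ to multiples of $n^{-2}$, obtaining $B$ and $b'$. The number of possible pairs $(B,b')$ is polynomial in $n$. Moreover,

$$\Sigma^{-1/2}B=\mathrm{Id}+O(1/n),\qquad\Sigma^{-1/2}(b'-b)=O(1/n).$$

By (9), for large $n$ the density $z\mapsto|\det B|\,\hat f_n(Bz+b')$ lies in $\mathcal L_k$, with $k$ depending only on $m$.

Fix $\delta>0$. Lemma 5 now supplies a deterministic list of polynomially many functions $g$ with $\int g\le1+\delta$ such that, on $G_n$, one of them majorizes $\hat f_n$. For each $g$ in the list, Markov's inequality gives

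$$P^n\Big(\prod_i(g/p)(Z_i)>e^{nt}\Big)\le(1+\delta)^ne^{-nt}.$$

Sum over the list, use (11) and (12), and let $\delta\downarrow0$. This proves (10).

By (10), $(\hat P_n)$ obeys the upper bound with $D(\cdot\|P)$. So it is competitive, as in the proof of Theorem 2(ii). If $\mathcal H$ is dense in $\mathcal L$, Proposition 1 gives $J_P(\hat P_n)=D(\hat P_n\|P)$, and (10) yields the upper bound with $J_P$. ∎

The density condition can hold for very small models. For the Laplace distributions on $\mathbb R$ with unknown location and scale, $\mathcal H$ consists of the normalized functions $\exp(-\sum_ic_i|z-b_i|)$ with $c_i>0$. These are the densities $e^{-V}$ with $V$ convex and piecewise linear, and with opposite slopes at $\pm\infty$. They are dense in $\mathcal L$: approximate a convex potential from below by maxima of finitely many affine functions, and adjust one outer slope by a distant kink. For this two-parameter model, the nonparametric estimator $\hat P_n$ is therefore optimal. By Theorem 4(i), no estimator of the two parameters is competitive, since weak limits of Laplace laws are symmetric.
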